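# WHEN AN ESTIMATED TRANSITION MATRIX CAN REPLACE THE TRUE ONE IN DECISION MAKING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A regular finite Markov chain with unknown transition matrix is observed through known, linearly independent densities. Raviv asked in 1964 whether the conditional distribution of the present state, computed from the whole record with an estimated matrix, approaches the true one in probability or almost surely.

We show that it does so in probability for every consistent estimate. When the densities have a common support, almost sure convergence is decided by Fisher information. We treat Raviv's estimate, maximum likelihood, and Bayes procedures with a prior density bounded above and below. For each of them, the conditional law of the last $\log^2 n$ states converges almost surely if and only if the information per observation is bounded. With two states, the same criterion applies to the present state alone. For example, if state 1 cannot follow itself and the two densities are gaussian, the criterion is $\sigma_1^2<3\sigma_2^2$.

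## INTRODUCTION AND SUMMARY

The usual way to make decisions about a hidden Markov chain is to estimate its transition matrix and then process the same record as though the estimate were exact. Raviv [1], extending the empirical Bayes method of Robbins [2], justified this when each decision looks back over a limited window. For the whole record he left the matter open, in both modes of convergence (his Eq. (63)). The error in the matrix then enters $n$ times, and it depends on the observations to which it is applied.

Throughout, the chain is finite, regular and stationary, and the observation densities are known and linearly independent. Our results are as follows.

1. Convergence in probability holds for every consistent estimate, whatever zeros occur in the matrix or the densities. With Raviv's estimate the error is of order $n^{-1/2}$ in probability (Theorem 3.1).
2. For densities with a common support, the moment, maximum likelihood and Bayes procedures of Sec. I obey one dichotomy. If the Fisher information per observation is bounded, the estimated law of the last $\log^2 n$ states converges almost surely. Otherwise, with probability one, each procedure is infinitely often nearly certain that an impossible transition has recently occurred (Theorem 3.2).
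3. For two states and a common support, the dichotomy holds for the present state itself and reduces to the convergence of one integral (Theorem 3.5). Thus the almost sure form of Raviv's question has a negative answer in general.

Section I formulates the problem and proves a forgetting inequality. Section II studies the likelihood near a matrix which may have zero entries. Section III proves the main theorems and ends with the two-state example.

The closest earlier result is that of De Castro, Gassiat and Le Corff [3], who bound the error of a filter with estimated parameters when all transition probabilities are positive. Moon and Weissman [4] keep their fitted transition probabilities bounded below, and Papavasiliou [5] gives sufficient conditions for stability of the Bayes procedure. For positive densities, convergence in probability can also be obtained from the forgetting bounds of Le Gland and Mevel [6]. Consistency of maximum likelihood goes back to Leroux [7], and its asymptotic normality at interior points to Bickel, Ritov and Rydén [8]. The failure found here occurs only on the boundary.

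Several tools have antecedents. Lemma 1.1 sharpens an estimate of Golowich, Moitra and Rohatgi [9], from whom we take the idea of contracting the square root of a divergence. Integrated $2\times2$ minors were used for quantum trajectories in [10]. The combination of tests and coverings in Sec. II follows a classical plan [11], and Lemma 3.3 resembles Erickson's series criteria [12].

## I. FORMULATION OF THE PROBLEM

### A. NOTATION AND TERMINOLOGY

Let $\lambda^1,\lambda^2,\dots$ be a stationary Markov chain on $\{1,\dots,r\}$, $r\ge2$, with transition matrix $P=(p_{ij})$ and stationary law $\pi$. It is regular: $P^m$ has positive entries for some fixed $m$. Given the chain, the observations $x^1,x^2,\dots$ are independent, and $x^t$ has density $f_{\lambda^t}$ with respect to a measure $\mu$. We always assume

**(A)** $f_1,\dots,f_r$ are linearly independent.

This is Raviv's condition for the existence of consistent estimates. Some results also require

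**(S)** $f_1,\dots,f_r$ are positive $\mu$-almost everywhere.

A pair $z=(i,j)$ is *forbidden* if $p_z=0$. Unless stated otherwise, $Q=(q_{ij})$ is stochastic and $\epsilon=|Q-P|=\max|q_{ij}-p_{ij}|$. For vectors, $\|v\|$ is the $\ell_1$ norm and $[v]=v/\|v\|$. The positive constants $c,C$ may change from line to line but do not depend on $n$ or $Q$. We take $n$ large. Note that $Q\ge(1-C\epsilon)P$ entrywise.

The *$Q$-weight* of a path $s_0,\dots,s_N$ along a word $w=(x^1,\dots,x^N)$ is $\prod_t q_{s_{t-1}s_t}f_{s_t}(x^t)$. With $D(x)=\operatorname{diag}(f_i(x))$, the total weight of the paths from $i$ to $l$ is the $(i,l)$ entry of
$$M_Q(w)=QD(x^1)\cdots QD(x^N).$$
Let $\ell_Q(w)$ be the sum of all its entries. These definitions make sense for any square matrix $Q$.

### B. THE CASE WHERE P IS KNOWN

The conditional law of $\lambda^n$, computed with matrix $Q$ and initial law $\nu$, is
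$$y^n(Q,\nu)=[\,\nu D(x^1)M_Q(x^2,\dots,x^n)\,].$$
Let $\Pi^n(Q,\nu)$ be the corresponding conditional law of $(\lambda^{n-k},\dots,\lambda^n)$, where $k=\lceil\log^2n\rceil$. Write $y^n,\Pi^n$ when $(Q,\nu)=(P,\pi)$. The optimal decision minimizes expected loss under $y^n$.

Let $\gamma>0$ be the largest number such that $\int|\sum u_if_i|\,d\mu\ge\gamma\|u\|$ whenever $\sum u_i=0$. For a row vector $v\ge0$, and a real vector $v'$ vanishing where $v$ does, put
$$\Psi(v,v')=\Big(\|v\|\sum_i v_i'^2/v_i-\big(\sum_i v'_i\big)^2\Big)^{1/2}.$$

**Lemma 1.1:** We have $\Psi(vQ,v'Q)\le\Psi(v,v')$ and
$$\int\Psi(vD(x),v'D(x))\,d\mu(x)\le\sqrt{1-\gamma^2}\;\Psi(v,v').$$

**Proof:** The first assertion follows from the Schwarz inequality. The second is trivial if $\Psi(v,v')=0$. Otherwise, since adding a multiple of $v$ to $v'$ changes neither side, we may scale so that $\|v\|=1$, $v_i'=v_i\xi_i$, $\sum v_i\xi_i=0$ and $\sum v_i\xi_i^2=1$.

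Put $\zeta_i=(\xi_i+\sqrt{-1})^2/2$. Then $\sum v_i\zeta_i=0$ and $\sum v_i|\zeta_i|=1$. Let $Z=\sum v_i\zeta_if_i$ and $g=\sum v_i|\zeta_i|f_i$. Expansion gives $\Psi(vD,v'D)^2=g^2-|Z|^2$.

Apply the definition of $\gamma$ to the real parts of $e^{\sqrt{-1}\theta}v_i\zeta_i$ and average over $\theta$. This gives $\int|Z|\ge\gamma$. By Minkowski's inequality,
$$\Big(\int\sqrt{g^2-|Z|^2}\Big)^2+\Big(\int|Z|\Big)^2\le\Big(\int g\Big)^2=1.\qquad\text{Q.E.D.}$$

The binary symmetric channel attains equality. The corresponding factor in [9] is $1-c\gamma^4$.

Let $\Delta(M)$ be the largest absolute value of a $2\times2$ minor of $M$. Fix $\rho\in(0,1)$ with $\rho\ge(1-\gamma^2)^{1/4}$.

**Lemma 1.2:** For words of length $N$, $\int\Delta(M_P(w))^{1/2}d\mu^N\le r^2\rho^N$.

**Proof:** Let $v$ and $v'$ be half the sum and half the difference of two rows. Then $\int\|v\|=1$, and Lemma 1.1 gives $\int\Psi(v,v')\le\rho^{2N}$. The identity
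$$\Psi(v,v')^2=\sum_{k<l}(v_kv_l'-v_lv_k')^2/(v_kv_l)$$
shows that each minor from these rows is at most $\|v\|\Psi(v,v')$ in absolute value. Apply the Schwarz inequality and sum over pairs of rows. Q.E.D.

### C. THE CASE WHERE P IS UNKNOWN

Fix an initial law $\nu_0$ with positive entries, and put
$$L_n(Q)=\nu_0D(x^1)M_Q(x^2,\dots,x^n)\mathbf 1,\qquad \Lambda_n(Q)=L_n(Q)/L_n(P).$$
We write $\Pr$ for the true law and $\Pr_Q$ for the law with parameters $(Q,\nu_0)$. The laws $\Pr$ and $\Pr_P$ agree within constant factors.

By (A) there are bounded functions $h_i$ with $\int h_if_j\,d\mu=\delta_{ij}$. Fix such functions and set
$$\bar g^n_{ij}=\frac1{n-1}\sum_{t<n}h_i(x^t)h_j(x^{t+1}).$$
We consider three procedures for forming estimates $\hat y^n,\hat\Pi^n$.

- **(M)** Raviv's moment procedure. Obtain $Q$ by taking positive parts in $\bar g^n$ and normalizing the rows. Obtain $\nu$ likewise from the averages of $h_i(x^t)$.
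- **(L)** Use $\nu_0$ and any measurable maximizer $Q$ of $L_n$ over all stochastic matrices.
- **(B)** Average $y^n(Q,\nu_0)$ and $\Pi^n(Q,\nu_0)$ over the posterior law of $Q$. The prior has a density on the stochastic matrices which is bounded above and away from zero.

Under (S), let $I_n=\int|\nabla L_n(P)|^2/L_n(P)\,d\mu^n$. The gradient is that of the polynomial $L_n$ on the matrices with unit row sums. Our criterion is

**(I)** $\sup_n I_n/n<\infty$.

## II. THE ESTIMATION PROBLEM

### A. CONVERGENCE OF ESTIMATES

For a set $\mathcal Q$ of matrices and an event $A$ determined by the first $n$ observations, Markov's inequality gives
$$\Pr\Big(\sup_{\mathcal Q}\Lambda_n>u\Big)\le\Pr(A^c)+\frac Cu\int_A\sup_{\mathcal Q}L_n.\tag{1}$$
Every $Q$ lies within $1/n$ of a stochastic $Q'\ge(1-1/n)Q$ whose entries are multiples of $1/(rn)$. For this matrix $L_n(Q)\le eL_n(Q')$. Hence
$$\int_A\sup_{\mathcal Q}L_n\le n^C\sup\{{\Pr}_{Q'}(A):Q'\text{ within }1/n\text{ of }\mathcal Q\}.\tag{2}$$

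**Lemma 2.1:** Under (A):

(a) $\Pr(\max_{ij}|\bar g^n_{ij}-\pi_ip_{ij}|>u)\le Ce^{-cnu^2}$.

(b) For $1\le s\le n$ there is an event $A$ with $\Pr(A^c)\le Ce^{-cs}$ such that $\Pr_Q(A)\le Ce^{-cs}$ whenever $\epsilon\ge\sqrt{s/n}$.

(c) The estimate (L) is consistent, and the posterior in (B) concentrates at $P$.

**Proof:** Let $n_{ij}$ count the hidden transitions from $i$ to $j$. Given the hidden path, $(n-1)\bar g^n_{ij}$ has mean $n_{ij}$ and has bounded differences in the independent observations. Under any $Q$, the quantity $n_{ij}-q_{ij}\sum_kn_{ik}$ is a martingale with bounded increments. Azuma's inequality therefore gives, uniformly in $Q$,
$${\Pr}_Q\Big(\Big|\bar g^n_{ij}-q_{ij}\sum_k\bar g^n_{ik}\Big|>u\Big)\le Ce^{-cnu^2}.$$
The same conditional bound, with Hoeffding's inequality for the regular chain $P$, gives (a).

For (b), let $A$ be the event that all deviations in (a) are at most a small multiple of $\sqrt{s/n}$. If $\epsilon\ge\sqrt{s/n}$, then on $A$ one of the displayed deviations exceeds $c\sqrt{s/n}$.

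Taking $s=\sqrt n$ in (1) and (2) shows that, with probability tending to one, $\Lambda_n\le e^{-c\sqrt n}$ on $\{\epsilon\ge2n^{-1/4}\}$. Also $\Lambda_n\ge1/e$ on the set $\{Q\ge(1-1/n)P\}$, whose volume is at least $n^{-C}$. This proves (c). Q.E.D.

### B. SEGMENTS AND FISHER INFORMATION

Assume (S) for the rest of Sec. II. We shall cut the record at places where the observations say little, in such a way that the places themselves carry no information.

Let $G_K=\{x:\max_if_i(x)\le K\min_if_i(x)\}$. For some $K_0$ the $f_i$ are linearly independent on $G_{K_0}$. Choose bounded $h_j'$, vanishing off $G_{K_0}$, with $\int h'_jf_i=\delta_{ij}$. For large $K$ the function
$$\chi=\tfrac12\Big(1_{G_K}+\sum_jh_j'\int_{G_K^c}f_j\,d\mu\Big)$$
takes values in $[0,1]$, vanishes off $G_K$, and satisfies $\int\chi f_i=1/2$ for all $i$.

*Mark* time $t$ with probability $\chi(x^t)$, by an auxiliary randomization. This changes no likelihood ratio or conditional law, and we allow the events in (1) and (2) to depend on the marks. Under every $Q$, the marks are fair coin tosses independent of the hidden chain. Given the marks and states, the observations are independent with densities $f_i$ relative to $2\chi\mu$ or $2(1-\chi)\mu$.

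Divide time into blocks of length $2m$. The midpoint of a fully marked block is a *cut*. The marked record between two successive cuts is a *segment*. The mark patterns of segments are independent and identically distributed, and their length $N$ is $2m$ times a geometric variable. Almost surely, for all large cuts $t$, the segment beginning at $t$ has $N\le\log^2t$.

Let $dw$ be the law of a segment's mark pattern, times the product of the measures just named. Given the past and the state $i$ at a cut, the next segment $w$ and its final state $l$ have density $M_Q(w)_{il}$ relative to $dw$. Write $\Pr_*$ and $E_*$ for the reference law $r^{-1}\ell_P(w)\,dw$.

A segment begins and ends with $m$ observations in $G_K$. Hence, for $\epsilon\le\epsilon_0$ with $\epsilon_0$ small, every segment $w$ and every prefix $v$ of it satisfy
$$M_Q(w)_{il}\ge c\,\ell_Q(w),\qquad \sum_lM_Q(v)_{il}\ge c\,\ell_Q(v).\tag{3}$$
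In particular, given the record up to a cut, the true law of the next segment lies between $c\Pr_*$ and $C\Pr_*$.

Let $\partial_z$ denote differentiation in the single entry $z$, evaluated at $P$. Put
$$S_z=\partial_z\ell/\ell_P,\qquad S=\sum_zS_z.$$
If $p_z>0$, then $S_z\le N/p_z$. Let $J$ be the matrix of ones. Given the marks, extending a prefix by one observation multiplies the conditional mean of $\ell_{P+\epsilon J}/\ell_P$ under $\Pr_*$ by $1+r\epsilon$. Thus $S(v)$ is a submartingale in the length of $v$, and $E_*(S\mid\text{marks})=rN$. Consequently
$$E_*NS<\infty,\qquad E_*(S;\,N>\log^2n)=o(1/n).\tag{4}$$

**Lemma 2.2:** Condition (I) holds if and only if $E_*S^2<\infty$.

**Proof:** Suppose $E_*S^2<\infty$. Disclose the record through $n$ segments, together with the states at the cuts. This can only increase the information. The score of the larger experiment is a martingale. By (3), its increment over a segment is at most $CS$ in absolute value.

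For the piece before the first cut, prefix $m$ independent marked observations to make a segment $w^+$. Since $\nu_0$ is positive, the score of the piece is at most $CS(w^+)$, and the law of $w^+$ is at most $C\Pr_*$. Hence $I_n\le Cn$.

Conversely, suppose $E_*S_z^2=\infty$. Then $z$ is forbidden. Put $\phi=\min(S_z,b)$ and $\beta=E_*\phi S_z$, so that $E_*\phi^2\le\beta$ and $\beta\to\infty$ with $b$. Let $\Phi$ be the sum of $\phi$ over the segments within the first $n$ times. Differentiate in the direction which moves mass to $z$ from a positive entry of its row.

Condition on all the marks. The states at the cuts form a chain with transition probabilities at least $c$, and given these states the segments are independent. Correlations therefore decay geometrically, and the variance of $\Phi$ is at most
$$C\sum E_*(\phi^2\mid\text{marks}),$$
the sum being over segments. The law of the state at any time is bounded below and has a bounded derivative, by regularity. So the derivative of the mean of $\Phi$ is at least
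$$\sum E_*(c\phi S_z-CN\phi\mid\text{marks}).$$
The score has conditional mean zero, since the law of the marks is free of $Q$. Average both bounds by the renewal reward theorem and apply the Schwarz inequality. By (4), for large $b$,
$$\liminf_n I_n/n\ge c(c\beta-C)^2/\beta.$$
Let $b\to\infty$. Q.E.D.

### C. CONCENTRATION OF THE LIKELIHOOD

Let $\omega(u)=\min(u,u^2)$, and define $a_z=a_z(n)$ by
$$E_*\,\omega(a_zS_z)=1/n.$$
Then $c/n\le a_z\le C/\sqrt n$. If $E_*S_z^2<\infty$, and in particular if $p_z>0$, we also have $a_z\ge c/\sqrt n$.

In each row select one position where $P$ is positive, and use the other $d=r(r-1)$ entries as coordinates. Let $|Q-Q'|_n$ be the maximum of $|q_z-q'_z|/a_z$ over these coordinates. Thus $|Q-Q'|\le C|Q-Q'|_n/\sqrt n$.

**Lemma 2.3:** For $1\le s\le\sqrt n$ there is an event $A_s$ with $\Pr(A_s^c)\le Ce^{-cs}$ such that $\Pr_Q(A_s)\le Ce^{-cs}$ whenever $|Q-P|_n\ge s$.

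**Proof:** We may suppose $s$ large. We intersect the event of Lemma 2.1(b) with one further event for each forbidden pair. It remains to treat $\epsilon<\sqrt{s/n}$. A coordinate with $|q_z-p_z|\ge sa_z$ then has $a_z<(sn)^{-1/2}$, so it is forbidden. Write $a=a_z$ and note that $\epsilon a\le1/n$.

The chain of states at the cuts has transition matrix $\int M_Q\,dw$, with entries at least $c$. Its stationary law is that of $Q$, which is within $C\epsilon$ of $\pi$. Let $\bar E_Q$ denote expectation for one segment started in this law. If a function $\zeta$ has constant sign, $|\zeta|\le1/2$ and $u=\bar E_Q\zeta$, then successive segments $w_j$ satisfy
$$E_Q\prod_{j\le k}(1+\zeta(w_j))\le Ce^{k(u+Cu^2)}.\tag{5}$$
Indeed, the positive matrix $\int(1+\zeta)M_Q\,dw$ differs from the transition matrix by $O(|u|)$. Its Perron root is $1+u+O(u^2)$, and its Perron vector has comparable entries.

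Take $\xi=\frac12\min(aS_z,1)$ and $\zeta=\xi/(1+\xi)$. Put $\beta=\bar E_P\xi\le Ca$. Since $E_*\xi^2\le1/n$, we have $\bar E_P\zeta\ge\beta-C/n$. Also
$$M_Q\ge(1-C\epsilon)^N(M_P+q_z\partial_zM).\tag{6}$$
Using (4), $q_z\ge sa$ and $E_*S_z\zeta\ge c/(na)$, we obtain
$$\bar E_Q\zeta\ge\bar E_P\zeta-C\epsilon E_*N\zeta+cq_zE_*(S_z\zeta;\,N\le\log^2n)\ge\beta+\frac{cs-C}n.$$

Choose $k=\lfloor c_1n\rfloor$ with $c_1$ so small that $k+1$ fully marked blocks occur by time $n$, except with probability $Ce^{-cn}$. Let $X=\prod_{j\le k}(1+\xi(w_j))$, so that $X^{-1}=\prod_{j\le k}(1-\zeta(w_j))$.

Now $\bar E_Q\zeta\le C(a+\epsilon)$ is small, $u-Cu^2$ increases for small $u$, and $n(a+s/n)^2\le C$. Thus (5) gives, for some $c_2>0$,
$$E_PX\le Ce^{k\beta},\qquad E_QX^{-1}\le Ce^{-k\beta-2c_2s}.$$
Take the event that the $k+1$ blocks occur and $X\le e^{k\beta+c_2s}$. Markov's inequality gives both bounds. Q.E.D.

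To control the supremum in (1) without losing a power of $n$, we allow complex matrices.

**Lemma 2.4:** Let $Q_0$ be stochastic with $|Q_0-P|_n\le s$, where $1\le s\le3\log^2n$. Let $Q$ be complex, with unit row sums and $|Q-Q_0|_n\le\sigma\le1$. Then $\int|L_n(Q)|\le Ce^{C\sigma s}$.

**Proof:** Write $M_Q=M_{Q_0}+B+B'$, where $B=\sum_z(Q-Q_0)_z\partial_zM$. Taylor's formula and the exponential moments of $N$ give
$$\int|B'_{il}|\,dw\le C|Q-Q_0|\,(|Q-Q_0|+|Q_0-P|)\le C\sigma s/n.$$
Moreover $\sum_l\int B_{il}\,dw=0$ and $|B_{il}|\le C\sigma\ell_P\sum_za_zS_z$.

For $g>0$ and complex $b$,
$$|g+b|\le g+\operatorname{Re}b+2\min(|b|,|b|^2/g).$$
Apply this with $g=(M_{Q_0})_{il}$ and $b=B_{il}$. When $N\le\log^2n$ we have $g\ge c\ell_P$. On these segments the last term integrates to at most $C\sigma\sum_zE_*\omega(a_zS_z)\le C\sigma/n$. By (4), the same bound holds for the longer segments. Therefore
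$$\sum_l\int|M_Q(w)_{il}|\,dw\le1+C\sigma s/n.$$
Consider the complex measure which $Q$ defines on the initial piece, $n$ segments, and the states at the cuts. Its total variation is at most $C(1+C\sigma s/n)^n$. Its marginal on the first $n$ observations has density $L_n(Q)$, because the rows of $Q$ sum to one. Q.E.D.

**Theorem 2.5:** Under (A) and (S), there are variables $R_n\in[1,\infty]$, determined by $x^1,\dots,x^n$, with $\Pr(R_n>s)\le Ce^{-cs}$ for $s\le\sqrt n$, such that
$$\Lambda_n(Q)\le\exp\{-c\min(|Q-P|_n,\sqrt n)\}\quad\text{if }|Q-P|_n\ge R_n,\tag{7}$$
$$\Lambda_n(Q)\ge1/2\quad\text{if }|Q-P|_n\le e^{-R_n}.\tag{8}$$
Furthermore, $\sup_Q\Lambda_n(Q)$ is bounded in probability.

**Proof:** We use the two-constants theorem [13], applied one variable at a time. It gives $\theta=\theta(d)>0$ with this property: a function holomorphic in the unit polydisc, bounded by $B$ there and by $b\le B$ on $[0,\frac14]^d$, is bounded by $b^\theta B^{1-\theta}$ on the polydisc of radius $\frac12$.

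Let $2\le s\le\log^2n$. Cover $\{s\le|Q-P|_n\le2s\}$ by $C(s/\sigma)^d$ cubes of stochastic matrices, of side $\sigma/4$ in the norm $|\cdot|_n$. About the lower corner of each cube take the polydisc of radius $\sigma$.

Apply the stated property to $Q\mapsto\int_{A_{s/2}}\phi\,L_n(Q)$, for arbitrary $|\phi|\le1$. Lemmas 2.3 and 2.4 give
$$\int_{A_{s/2}}|L_n(Q)|\le Ce^{-c\theta s+C\sigma s}$$
on the polydisc of radius $\sigma/2$. Fix $\sigma$ so small that the right side is at most $Ce^{-c's}$.

By Cauchy's formula, the supremum of $L_n$ on the cube is at most $2^d$ times the mean of $|L_n|$ on the torus of radius $\sigma/2$. Summing over cubes and using (1), we find that $\Lambda_n\le e^{-cs}$ on the whole shell, except with probability $Ce^{-cs}$.

For $\log^2n\le s\le\sqrt n$, the same conclusion holds on all of $\{|Q-P|_n\ge s\}$, by (1), (2), Lemma 2.3 and $a_z\ge c/n$. Summation over dyadic $s$ proves the tail bound for (7).

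Lemma 2.4 at $Q_0=P$, with Cauchy's formula, gives $E\sup_{|Q-P|_n\le u}|\Lambda_n(Q)-1|\le Cu$ for small $u$. This proves the tail bound for (8).

Finally, a covering by cubes shows that $\sup_{|Q-P|_n\le s}\Lambda_n$ has bounded mean for each fixed $s$. With (7), this proves the last assertion. Q.E.D.

## III. ADAPTIVE DECISION MAKING

### A. CONVERGENCE IN PROBABILITY

Condition (S) is not assumed here.

**Theorem 3.1:** Assume (A) and fix $c_0>0$. There are $\epsilon_0>0$ and random variables $\Xi_n$, with $\sup_nE\,\Xi_n^{1/4}<\infty$, such that
$$\|y^n(Q,\nu)-y^n\|\le\Xi_n\,(|Q-P|+\rho^{2n})\tag{9}$$
simultaneously for all $Q$ with $|Q-P|\le\epsilon_0$ and all $\nu$ with entries at least $c_0$.

Consequently $\|\hat y^n-y^n\|\to0$ in probability for any consistent estimate used with such initial laws, and for (M), (L) and (B). For (M), $\sqrt n\,\|\hat y^n-y^n\|$ is bounded in probability.

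**Proof:** Let $Y_t$ be the supremum, over these $Q$ and $\nu$, of the reciprocal of the probability which $y^t(Q,\nu)$ gives to the true state. We first show that
$$\sup_tE\sqrt{Y_t}<\infty.\tag{10}$$

Consider the $b$ observations after time $t$. Let $M$ and $M'$ be their matrices under $P$ and $Q$. Put $i=\lambda^t$, $l=\lambda^{t+b}$ and $F=\sum_jf_j$, and let $\Phi$ be the product of $F$ over these observations. If $\epsilon_0$ is small in terms of $b$, then entrywise
$$M/2\le M'\le M+C_b\epsilon_0\Phi.$$
Since $M_{jk}M_{il}\le M_{jl}M_{ik}+\Delta(M)$, every probability vector $y$ satisfies
$$\|yM\|\le\frac{(yM)_l\|e_iM\|+r\Delta(M)}{M_{il}}.$$
As $(yM)_l\ge y_iM_{il}$, it follows that
$$Y_{t+b}\le\frac{2\|e_iM\|}{M_{il}}+2Y_t\Big(\frac{r\Delta(M)}{M_{il}^2}+\frac{C_b\epsilon_0\Phi}{M_{il}}\Big).$$
Given the states and observations up to $t$, the $b$ observations and $l$ have density $M_{il}$. Take square roots and use Lemma 1.2:
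$$E\sqrt{Y_{t+b}}\le\sqrt{2r}+(C\rho^b+C_b\sqrt{\epsilon_0})\,E\sqrt{Y_t}.$$
Choose $b$, and then $\epsilon_0$, to make the coefficient at most $1/2$. For $t\le b$ we have $Y_t\le C\prod_{s\le t}(F/f_{\lambda^s})(x^s)$, which is integrable. This proves (10).

For nonnegative $u,v$ and a nonnegative matrix $T$, expansion in minors gives
$$\|[uT]-[vT]\|\le\frac{r^2\Delta(T)\,\|u-v\|\,\|v\|}{\|uT\|\,\|vT\|}.$$
Replace $Q$ by $P$ one factor at a time, starting from the last. At time $t\ge2$, apply this inequality with
$$u=y^{t-1}(Q,\nu)QD(x^t),\quad v=y^{t-1}(Q,\nu)PD(x^t),\quad T=M_P(x^{t+1},\dots,x^n).$$
The resulting change is at most $\epsilon$ times
$$CY_{t-1}^2\Big(\frac{F(x^t)}{f_{\lambda^t}(x^t)}\Big)^2\frac{\Delta(T)}{\|e_{\lambda^t}T\|^2}.$$
This variable does not depend on $Q$ or $\nu$. By successive conditioning, (10) and Lemma 1.2, its fourth root has mean at most $C\rho^{(n-t)/2}$.

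Replacing $\nu$ by $\pi$ gives the same bound at $t=1$, with $\epsilon$ and $Y_0$ replaced by 1. Summation proves (9). The remaining assertions follow from Lemma 2.1. Q.E.D.

For a bounded loss, the conditional excess loss from acting on $\hat y^n$ is at most $C\|\hat y^n-y^n\|$. Raviv's whole-record rule is therefore asymptotically optimal.

### B. ALMOST SURE CONVERGENCE

**Theorem 3.2:** Assume (A) and (S), and use any of (M), (L), (B).

(a) If (I) holds, then $\|\hat\Pi^n-\Pi^n\|\to0$ almost surely. In particular, $\|\hat y^n-y^n\|\to0$ almost surely.

(b) If (I) fails, then $\limsup_n\|\hat\Pi^n-\Pi^n\|=2$ almost surely.

**Proof of (a):** We begin with one segment. For a prefix $v$ put $V(v)=\epsilon_0^{-2}\ell_{P+\epsilon_0J}(v)/\ell_P(v)$. For $\epsilon\le\epsilon_0$,
$$\ell_{P+\epsilon J}(v)/\ell_P(v)\le1+\epsilon S(v)+\epsilon^2V(v)\le e^{\epsilon H},$$
where
$$H=N+\max_v\big(S(v)+2\sqrt{V(v)}\big).$$
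Lemma 2.2 and Doob's inequality show that $\max_vS(v)$ is square integrable. Also $E_*\sum_vV(v)\le\epsilon_0^{-2}E_*N(1+r\epsilon_0)^N$, which is finite for small $\epsilon_0$. Thus $E_*H^2<\infty$.

Since $(1-C\epsilon)P\le Q\le P+\epsilon J$, (3) shows that the entries of $M_Q(w)$ and $M_P(w)$ agree within a factor $e^{C\epsilon H}$. So do the row sums for a prefix.

For a cut $t<n$, let $\eta(t,n)$ be the sum of $H$ over the segments meeting $(t,n]$. Multiplying the bounds gives
$$ce^{-C\epsilon\eta(t,n)}\le\Lambda_n(Q)/\Lambda_t(Q)\le Ce^{C\epsilon\eta(t,n)}.\tag{11}$$
Given $\lambda^t$ and the observations, the $Q$-law of the subsequent path is at least $e^{-C\epsilon\eta(t,n)}$ times its $P$-law. Under the latter, the states at successive cuts have transition probabilities at least $c$, by (3). Hence, for every $\nu$,
$$\|\Pi^n(Q,\nu)-\Pi^n\|\le C\epsilon\,\eta(t,n)+2(1-c)^j,\tag{12}$$
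where $j$ is the number of whole segments between $t$ and $n-\lceil\log^2n\rceil$.

Let $t_n$ be the last cut before $n-\log^4n$, and put $\eta_n=\eta(t_n,n)$. With this choice $j\to\infty$ almost surely. We must show that $\epsilon\eta_n$ is small for the matrices which the procedures use.

Let $H_t$ be the value of $H$ for the segment beginning at $t$, or zero if $t$ is not a cut. Put
$$Z_t=R_t+\sqrt t\,\max_{ij}|\bar g^t_{ij}-\pi_ip_{ij}|.$$
This variable is determined at time $t$, and $\Pr(Z_t>s)\le Ce^{-cs}$ for $s\le\sqrt t$. So $Z_t\le C\log t$ eventually. Conditioning on the record up to the cut gives, for every $\delta>0$,
$$\sum_t\Pr(Z_tH_t>\delta\sqrt t)\le C+C\sum_{s\ge1}e^{-cs}\sum_t{\Pr}_*(sH>\delta\sqrt t)\le C+\frac{CE_*H^2}{\delta^2}.$$
Thus $Z_tH_t/\sqrt t\to0$ almost surely.

Call $t$ exceptional if $H_t>t^{0.4}$. The probability that $t$ is exceptional and is followed by another exceptional time within $3\log^4t$ steps is at most $Ct^{-1.6}\log^4t$. This is summable, so eventually $[t_n,n)$ contains at most one exceptional time. Let $t^*$ be that time, or $t_n$ if there is none. Then $\eta_n\le H_{t^*}+n^{0.45}$, and
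$$Z_{t^*}\,\eta_n/\sqrt n\to0\quad\text{almost surely}.\tag{13}$$

For (M), the observations after $t^*$ change $\bar g$ by $O(n^{-1}\log^4n)$. Hence $\epsilon\le CZ_{t^*}/\sqrt n$.

For (L), recall that under (I) the distance $|Q-P|_n$ is comparable to $\sqrt n\,\epsilon$. By (7) at time $n$, the estimate satisfies $\sqrt n\,\epsilon\le C\log n$. By (11) and (13), it satisfies $\Lambda_{t^*}(Q)\ge c\exp\{-o(1)\sqrt n\,\epsilon\}$. Now (7) at time $t^*$ gives $\epsilon\le CZ_{t^*}/\sqrt n$.

For (B), (7) and (8) at time $n$ show that the posterior mass of $\{\sqrt n\,\epsilon>\log^2n\}$ tends to zero. On the remaining set use (11), and then (7) and (8) at time $t^*$. For $u\ge CR_{t^*}$, the mass of $\{u<\sqrt n\,\epsilon\le\log^2n\}$ is at most $Ce^{dR_{t^*}-cu}$. This is arbitrarily small when $u$ is a large fixed multiple of $Z_{t^*}$.

In each case (12) and (13) finish the proof. Q.E.D.

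Part (b) requires two lemmas. The first produces, infinitely often, a segment which outweighs the whole preceding record.

**Lemma 3.3:** Let $Y\ge0$, $EY<\infty$ and $EY^2=\infty$. Define $a(n)$ by $E\omega(a(n)Y)=1/n$. Then $\sum_n\Pr(Y>K/a(n))=\infty$ for every $K\ge1$.

**Proof:** Put $\psi(a)=E\omega(aY)$. For $y>0$, the number of $n$ with $a(n)>K/y$ is at least $1/(K^2\psi(1/y))-1$. Let
$$u_k=2^{-k}E(Y^2;Y\le2^k),\qquad v_k=E(Y;Y>2^k),\qquad \delta_k=\frac{v_k-v_{k+1}}{u_k+v_k}.$$
Since $\psi(2^{-k})=2^{-k}(u_k+v_k)$, we have $E(1/\psi(1/Y);Y>1)\ge\frac12\sum_{k\ge0}\delta_k$. It suffices to show that this series diverges.

Suppose it converges. Note that $u_{k+1}\le u_k/2+v_k-v_{k+1}$. If $u_k\le v_k$ at an index from which all $\delta_k<1/8$, then this inequality persists, and $v_{k+1}\ge(1-2\delta_k)v_k$ thereafter. This contradicts $0<v_k\to0$.

Otherwise $u_k>v_k$ for all large $k$. Then $2^{k+1}u_{k+1}\le(1+4\delta_k)2^ku_k$, which contradicts $EY^2=\infty$. Q.E.D.

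**Definition:** Fix a forbidden pair $z$. A *spike of height $\tau$* consists of a prefix $v$ of a segment, of length $|v|$, and a set $\Gamma$ of paths along $v$. We require, from every starting state and with fixed constants, that:

1. for every $Q$, the $Q$-weight of $\Gamma$ is at most $Ce^{C\epsilon|v|}\ell_P(v)$;
2. for $\epsilon\le\epsilon_0$, the total $Q$-weight is at least $ce^{-C\epsilon|v|}q_z\tau\,\ell_P(v)$.

**Lemma 3.4:** Suppose each segment $w$ with $\tau(w)>0$ has a spike of height $\tau(w)$, and that $\sum_n\Pr_*(\tau>K/a_z(n))=\infty$ for every $K$. Then, for each procedure, there is almost surely a sequence of spikes along which the estimated probability of $\Gamma$, computed at the end of the spike, tends to zero.

**Proof:** Fix $K$ and put $b(t)=\Pr_*(\tau>K/a_z(t))$. Let $A_t$ be events determined at time $t$. By the conditional Borel–Cantelli lemma, applied to successive segments, the relation
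$$\sum_{\text{cuts }t}b(t)1_{A_t}=\infty\tag{14}$$
implies almost surely that infinitely many cuts satisfy $A_t$ and are followed by a spike of height greater than $K/a_z(t)$. We call these cuts favorable.

The sequence $b(t)$ is nonincreasing and the cuts have a positive limiting frequency. Hence, with $B_T=\sum_{t\le T}b(t)$, the sum of $b(t)$ over cuts up to $T$ is eventually at least $cB_T$. Here $c$ does not depend on $K$.

*Procedures (L) and (B).* Given $\delta>0$, choose $R$ so that
$$A_t=\{R_t\le R,\ \sup_Q\Lambda_t(Q)\le R\}$$
has probability at least $1-\delta$ for large $t$. Fatou's lemma, applied to $B_T^{-1}\sum_{t\le T}b(t)1_{A_t^c}$, shows that (14) has probability at least $1-C\delta$.

Let $t$ be a large favorable cut, and let its spike end at $n\le t+\log^2t$. Write $L_n(Q;\Gamma)$ for the part of the likelihood contributed by $\Gamma$. By (3), $L_n(P)$ is comparable to $L_t(P)\ell_P(v)$. The first spike property and (7) give, for all $Q$,
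$$L_n(Q;\Gamma)/L_n(P)\le C_R\exp\{-c\min(|Q-P|_t,\sqrt t)\}.\tag{15}$$
The factor $e^{C\epsilon|v|}$ has been absorbed, using $\epsilon\le C\min(|Q-P|_t,\sqrt t)/\sqrt t$.

The second spike property and (8) give $\Lambda_n(Q)\ge c_RK$ on the set
$$|Q-P|_t\le e^{-R},\qquad q_z\ge\tfrac12e^{-R}a_z(t).$$
So the maximum likelihood estimate gives $\Gamma$ probability at most $C_R/K$.

Let $\alpha$ be the product of the $d$ coordinate scales at time $t$. The last set has volume at least $c_R\alpha$, while the integral of (15) is at most $C_R\alpha$. Thus (B) also gives $\Gamma$ probability at most $C_R/K$. As $R$ depends only on $\delta$, and $K,\delta$ are arbitrary, the assertion follows.

*Procedure (M).* Write $z=(i,j)$ and $W_t=(t-1)\bar g^t_z$. Given the hidden path, $W_t$ is a sum of bounded, one-dependent terms of mean zero. Its fourth moment is at most $Ct^2$.

Center both factors in each term. The products of two centered factors are orthogonal to one another and to the linear terms. Each product has variance at least $c$, because no $h_i$ is constant and (S) holds. Hence $EW_t^2\ge ct$. These moment bounds imply $\Pr(W_t\ge c\sqrt t)\ge c$.

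The marks of a block are independent of the observations before it. Thus, for some $c_3>0$ and every large block midpoint $t$,
$$\Pr(t\text{ is a cut},\ W_t\ge2c_3\sqrt t)\ge c.$$
By the reverse Fatou lemma, (14) has positive probability for $A_t=\{W_t\ge2c_3\sqrt t\}$.

Now consider the event that, for some integer $u$, (14) holds with $A_t=\{W_t\ge2c_3\sqrt t-u\}$. This is a tail event of the marked process. That tail field is trivial, since the hidden chain is regular. So (14) holds almost surely with $A_t=\{W_t\ge c_3\sqrt t\}$.

At the end of the spike following a large favorable cut, the estimate has $q_z\ge c/\sqrt t\ge ca_z(t)$. It also has $\epsilon|v|\le1$, by Lemma 2.1(a). The two spike properties bound the estimated probability of $\Gamma$ by $C/K$. Q.E.D.

**Proof of Theorem 3.2(b):** By Lemma 2.2, some forbidden $z$ has $E_*S_z^2=\infty$. Take $v$ to be the whole segment, $\tau=S_z$, and $\Gamma$ the set of paths with no forbidden transition.

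The first spike property holds because $q_{ij}\le(1+C\epsilon)p_{ij}$ wherever $p_{ij}>0$. The second follows from (3) and (6). Lemma 3.3 gives the required divergence.

The true probability of $\Gamma$ is one, and eventually $\Gamma$ concerns only states covered by $\Pi^n$. Lemma 3.4 completes the proof. Q.E.D.

### C. REMARKS

Under (S), condition (I) holds whenever $P$ has positive entries, since then $S\le CN$. It also holds for every regular $P$ if $\int f_i^2/f_j\,d\mu<\infty$ for all $i,j$. To see this, disclose every $m$-th state; each resulting block has finite information. Gaussian densities with distinct means and a common variance satisfy this condition, so convergence is almost sure in Raviv's own example.

Under (S), the failure can be removed by setting to zero all entries of the moment estimate below $n^{-1/3}$ and renormalizing. Almost surely the estimate eventually has exactly the zeros of $P$. Then (12) holds with $N$ in place of $H$, and convergence follows without (I).

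Two limits should be noted. We give no almost sure criterion without (S). For $r>2$, necessity of (I) is proved for the joint law of the recent states, and is not claimed for the present state alone.

### D. EXAMPLE

Let $r=2$ and assume (A) and (S). If $P$ is positive, Theorem 3.2(a) applies. Otherwise regularity allows exactly one zero, on the diagonal, and we may take $p_{11}=0$.

**Theorem 3.5:** In this case, for each of (M), (L), (B), we have $\|\hat y^n-y^n\|\to0$ almost surely if
$$\int_0^\infty\Big(\int_{\{f_1>uf_2\}}f_1\,d\mu\Big)^2du<\infty.\tag{16}$$
If (16) fails, then $\limsup_n\|\hat y^n-y^n\|>0$ almost surely. Condition (16) is equivalent to (I).

**Proof:** Put $X=f_1/f_2$. Draw $x,x'$ independently from $f_1,f_2$, and write $X,X'$ for the two values. Let $Y=X'1_{\{X\ge X'\ge1\}}$. Then $0<EY\le1$, and
$$EY^2=\iint_{X\ge X'\ge1}X'f_1(x)f_1(x')\,d\mu\,d\mu.$$
The integral in (16) is $\iint\min(X,X')f_1(x)f_1(x')\,d\mu\,d\mu$. By symmetry, (16) is equivalent to $EY^2<\infty$.

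Suppose a path has exactly one transition $1\to1$. Changing either of its two states to 2 makes the path admissible. Comparing weights gives
$$S_{11}\le C\sum_t\big(1+\min(X(x^{t-1}),X(x^t))\big),$$
where the first term of the sum is just 1.

Given the marks, two consecutive observations have density at most $4(1+X+X')f_2(x)f_2(x')$. By symmetry, their minimum ratio exceeds $u\ge1$ with probability at most $C\Pr(Y>u)$. Since $\omega(\sum_{t\le N}u_t)\le N^2\sum_t\omega(u_t)$, we obtain
$$E_*\omega(aS_{11})\le CE\omega(aY),\qquad 0<a\le1.\tag{17}$$
If (16) holds, divide by $a^2$ and let $a\to0$. Then $E_*S^2<\infty$, and Theorem 3.2(a) applies.

Suppose (16) fails. Let $v$ consist of the first $m+2$ observations of a segment; here $m\ge2$, so this is a prefix. Let $X,X'$ be the ratios at its last two observations. Put $\tau=X'1_{\{X\ge X'\ge1\}}$, and let $\Gamma$ be the set of paths ending in state 2.

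Let $\kappa$ be the product of $f_2$ along $v$. When $\tau>0$, both $\ell_P(v)$ and the $P$-weight of $\Gamma$ from any state are comparable to $\kappa X$. Under every $Q$ the weight of $\Gamma$ is at most $C\kappa X$. For $Q$ near $P$, the paths ending in $1,1$ have weight at least $cq_{11}\kappa XX'$. Thus we have a spike of height $\tau$, and the true probability of $\Gamma$ is at least $c$.

The hidden states at these two times are $1,2$ with probability at least $c$, so $\Pr_*(\tau>u)\ge c\Pr(Y>u)$. By (17), $a_{11}(n)\ge c\,a(n)$, where $a(n)$ is the scale of $Y$ in Lemma 3.3. Lemmas 3.3 and 3.4 show that the estimated probability of state 2 tends to zero along a subsequence on which the true probability is at least $c$. In particular, (I) fails, by Theorem 3.2(a). Q.E.D.

Finally, let $f_1,f_2$ be distinct gaussian densities with variances $\sigma_1^2,\sigma_2^2$. If $\sigma_1\le\sigma_2$, then $X$ is bounded or lognormal, and (16) holds.

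If $\sigma_1>\sigma_2$, then $\log X=\alpha(x-x_0)^2+\text{const}$, where $\alpha=(\sigma_2^{-2}-\sigma_1^{-2})/2$. Let $\delta$ be the distance from $x_0$ to the mean of $f_1$. The gaussian tail estimate shows that (16) is equivalent to
$$\int_1^\infty y^{-1}\exp\{\alpha y^2-(y-\delta)^2/\sigma_1^2\}\,dy<\infty,$$
that is, to $\alpha<\sigma_1^{-2}$.

Therefore, when $p_{11}=0$, all three estimates of the present state's conditional distribution converge almost surely if $\sigma_1^2<3\sigma_2^2$. If $\sigma_1^2\ge3\sigma_2^2$, all three converge in probability, and with probability one none of them converges along the sample path.
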